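\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sneg}{\mathord{\sim}}
\newcommand{\val}{\upsilon}
\newcommand{\nneg}{\mathit{nneg}}
\newcommand{\restate}[2]{\noindent\textbf{#1.}\ \ {\slshape #2}}

\title{Fuzzy Equilibrium Models as Stable Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lee and Wang that
identifies the fuzzy equilibrium models of a formula with the fuzzy stable
models of its translation into a language without strong negation. The setting
is theirs: strong negation applies to atoms, default negation is the standard
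negator, all atoms are minimized, and the signature is finite, as the
translation requires. The proof reads an interval valuation as a pair of fuzzy
interpretations of literals. Under this reading, one induction shows that the
two semantics impose the same minimality condition. Neither the case without
strong negation nor the elimination of strong negation within equilibrium logic
is needed as an intermediate step, and both follow as corollaries.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP), the stable models of a propositional formula
can be described in two ways. One may form a reduct and look for its minimal
models \citep{fer05}, or one may select the equilibrium models among the
two-world Kripke models of the formula \citep{pearce97}. Both descriptions have
been extended to graded truth. The fuzzy equilibrium logic of \citet{sjv12}
gives each atom an interval of truth degrees in each of the two worlds. The
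fuzzy stable model semantics of \citet{lw14,lw25} gives each atom one number
and uses a reduct.

Lee and Wang showed that the two extensions agree, even in the presence of
strong negation \citep[Theorem~7]{lw25}. Their proof has two stages. The first
settles formulas without strong negation, and involves showing that all
intervals of an equilibrium model then have upper bound~$1$. The second
eliminates strong negation inside equilibrium logic, by comparing interval
valuations of the given signature with interval valuations of a doubled
signature. Models and their ordering must be carried across each stage. In all,
the argument takes nine lemmas, three corollaries, a proposition and an
intermediate theorem, with five inductions on formulas.

In this paper, we prove the same theorem from two lemmas, with one induction.
The assumptions are unchanged: strong negation occurs only before atoms,
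default negation is $x\mapsto 1-x$, all atoms are minimized, and the signature
is finite. The conjunctions, disjunctions and implications are arbitrary.

The reason for the saving is that interval valuations of the doubled signature
are not needed. An interval for $p$ already consists of two numbers, a degree
for $p$ and a degree for its strong negation $\sneg p$, whose sum is at most
$1$. Widening the interval lowers these numbers, and lowering them cannot
violate the bound on their sum. Hence the valuations that compete with a given
one in the definition of an equilibrium model are exactly the interpretations
that compete in the definition of a stable model. It remains to evaluate the
formula on them, and this can be done with $\sneg p$ treated like any other
atom. The evaluation step is modeled on the Boolean argument of \citet{fer11}
and on its adaptation by Lee and Wang to formulas without strong negation.

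Section~\ref{sec:prelim} recalls the two semantics.
Section~\ref{sec:pairs} describes valuations as pairs of interpretations, and
Section~\ref{sec:relation} states the theorem and its corollaries.
Section~\ref{sec:related} gives the sources of the ideas that we use, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendix; they
rely only on the definitions reviewed here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Fuzzy Logic}

A \emph{signature} is a set of atoms. \emph{Formulas} are built from atoms and
numeric constants $c\in[0,1]$ using negation $\neg_s$, conjunctions $\otimes$,
disjunctions $\oplus$ and implications $\rightarrow$. Each binary connective
denotes a function $[0,1]^2\to[0,1]$, written with the same symbol, and one
formula may contain several connectives of each kind. Of the usual axioms for
these functions, we need only that conjunctions and disjunctions are
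nondecreasing in both arguments. The particular operators that appear below are
\[
 \neg_s x=1-x,\qquad x\otimes_m y=\min(x,y),\qquad
 x\otimes_l y=\max(x+y-1,0),
\]
and, in examples, the implication $x\rightarrow_r y$, which is $1$ if $x\le y$
and $y$ otherwise. As in the comparison made by \citet[Section~6.2]{lw25},
$\neg_s$ is the only default negation.

An \emph{interpretation} $I$ assigns a number in $[0,1]$ to each atom. It
extends to formulas by
\[
 \val_I(p)=I(p),\quad \val_I(c)=c,\quad \val_I(\neg_s G)=1-\val_I(G),\quad
 \val_I(G\odot H)=\val_I(G)\odot\val_I(H),
\]
where $\odot$ stands for any binary connective. We write $I\models F$ when
$\val_I(F)=1$. Interpretations are ordered pointwise, and $J<I$ means that
$J\le I$ and $J\ne I$.

\subsection{Review: Fuzzy Stable Models}

\begin{definition}[\citealp{lw25}]
The \emph{reduct} $F^I$ is given by the following clauses:\footnote{Lee and
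Wang later omit the conjunct $\val_I(G\odot H)$ when $\odot$ is a conjunction
or a disjunction. Our proofs cover that variant too; see the end of
Section~\ref{app:values}.}
\begin{itemize}
\item atoms and numeric constants are left unchanged;
\item $(\neg_s G)^I$ is the numeric constant $\val_I(\neg_s G)$;
\item $(G\odot H)^I=(G^I\odot H^I)\otimes_m\val_I(G\odot H)$.
\end{itemize}
An interpretation $I$ is a \emph{stable model} of $F$ if $I\models F$ and no
$J<I$ satisfies $F^I$.
\end{definition}

This is stability relative to the whole signature. When the signature needs to
be named, we speak of a stable model \emph{relative to} it.

\subsection{Review: Fuzzy Equilibrium Logic}

We follow the presentation of the logic of \citet{sjv12} in
\citep[Section~6.2.1]{lw25}. Formulas of a signature $\sigma$ may now also
contain strongly negated atoms $\sneg p$, where $p\in\sigma$. A
\emph{valuation} $V$ of $\sigma$ assigns to each world $w\in\{h,t\}$ and each
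$p\in\sigma$ an interval
\[
 V(w,p)=[V^-(w,p),V^+(w,p)],\qquad 0\le V^-(w,p)\le V^+(w,p)\le 1,
\]
in such a way that $V(t,p)\subseteq V(h,p)$. It is \emph{total} if
$V(h,p)=V(t,p)$ for every $p$.

A valuation also assigns intervals to formulas. Their lower bounds are
determined by
\begin{align*}
 V^-(w,c)&=c,\\
 V^-(w,\sneg p)&=1-V^+(w,p),\\
 V^-(w,\neg_s G)&=1-V^-(t,G),\\
 V^-(w,G\odot H)&=V^-(w,G)\odot V^-(w,H)
      \qquad\text{for $\odot\in\{\otimes,\oplus\}$},\\
 V^-(t,G\rightarrow H)&=V^-(t,G)\rightarrow V^-(t,H),\\
 V^-(h,G\rightarrow H)&=\min\bigl(V^-(h,G)\rightarrow V^-(h,H),\
      V^-(t,G)\rightarrow V^-(t,H)\bigr).
\end{align*}
We omit the upper bounds of non-atomic formulas, since they occur neither in
these clauses nor in the next definition.

\begin{definition}
A valuation $V$ is a \emph{model} of $F$ if $V^-(h,F)=1$. We write $U\prec V$
if $U\ne V$ and, for every atom $p$, we have $U(t,p)=V(t,p)$ and
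$U(h,p)\supseteq V(h,p)$. An \emph{equilibrium model} of $F$ is a total model
$V$ of $F$ such that no $U\prec V$ is a model of $F$.
\end{definition}

\section{Valuations as Pairs of Interpretations}\label{sec:pairs}

Let $\sigma'=\sigma\cup\{\sneg p\mid p\in\sigma\}$ be the set of
\emph{literals}. We regard $\sigma'$ as a signature in its own right, so that
$\sneg p$ serves as the new atom that Lee and Wang call $np$. A formula of
$\sigma$ with strong negation is then the same thing as a formula of $\sigma'$
without it. We may thus evaluate one and the same formula under valuations of
$\sigma$ and under interpretations of $\sigma'$.

\begin{definition}
For a valuation $V$ of $\sigma$ and a world $w$, the interpretation $V_w$ of
$\sigma'$ is given by $V_w(\ell)=V^-(w,\ell)$. Explicitly,
\[
 V_w(p)=V^-(w,p),\qquad V_w(\sneg p)=1-V^+(w,p).
\]
An interpretation $I$ of $\sigma'$ is \emph{coherent} if
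$I(p)+I(\sneg p)\le 1$ for every $p\in\sigma$.
\end{definition}

The first lemma expresses valuations and their ordering in these terms.

\begin{lemma}\label{lem:pairs}
The map $V\mapsto(V_h,V_t)$ is a bijection from the valuations of $\sigma$ onto
the pairs $(J,I)$ of interpretations of $\sigma'$ such that $J\le I$ and $I$ is
coherent. Moreover, $V$ is total iff $V_h=V_t$, and $U\prec V$ iff $U_t=V_t$
and $U_h<V_h$.
\end{lemma}

\begin{example}
Let $\sigma=\{p\}$, $V(h,p)=[0.1,0.9]$ and $V(t,p)=[0.3,0.6]$. Then
$V_h=\{(p,0.1),(\sneg p,0.1)\}$ and $V_t=\{(p,0.3),(\sneg p,0.4)\}$. The wider
interval gives the smaller interpretation.
\end{example}

The second lemma does the same for the values of formulas.

\begin{lemma}\label{lem:values}
Let $V$ be a valuation of $\sigma$, and let $I=V_t$. For every formula $F$ and
each world~$w$,
\[
 V^-(t,F)=\val_I(F)\qquad\text{and}\qquad V^-(w,F)=\val_{V_w}(F^I).
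\]
\end{lemma}

It is useful to have the second identity for both worlds. The case $w=t$ gives
$\val_I(F^I)=\val_I(F)$, which would otherwise require an induction of its own.

\section{Relation between Equilibrium Models and Stable Models}
\label{sec:relation}

\subsection{With Strong Negation}

By the two lemmas, the definitions of an equilibrium model and of a stable
model correspond clause by clause. Here $\sigma$ may be infinite.

\begin{prop}\label{prop:core}
Let $F$ be a formula of $\sigma$, possibly with strongly negated atoms. A
valuation $V$ is an equilibrium model of $F$ iff $V$ is total and $V_h$ is a
stable model of $F$ relative to $\sigma'$.
\end{prop}

So the equilibrium models of $F$ correspond to its coherent stable models. For
finite $\sigma$, coherence can be expressed by a formula, and this gives the
translation of Lee and Wang:
\[
 \nneg(F)=F\otimes_m C,\qquad\text{where } C \text{ is the
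 $\otimes_m$-conjunction of all } \neg_s(p\otimes_l\sneg p),\ p\in\sigma.
\]
(The empty conjunction is $1$.) Finiteness is implicit in their definition,
because $C$ has one conjunct for each atom. They associate with $V$ the
interpretation $\mathsf I_{\nneg(V)}$ that sends $p$ to $V^-(h,p)$ and $np$ to
$1-V^+(h,p)$. This is our $V_h$, so the following is precisely their theorem.

\begin{thm}[{\citealp[Theorem~7]{lw25}}]\label{thm:main}
Let $F$ be a formula of a finite signature $\sigma$, possibly with strongly
negated atoms.
\begin{itemize}
\item[(a)] A valuation $V$ of $\sigma$ is an equilibrium model of $F$ iff $V$
is total and $V_h$ is a stable model of $\nneg(F)$ relative to $\sigma'$.
\item[(b)] The stable models of $\nneg(F)$ relative to $\sigma'$ are exactly
the interpretations $V_h$, where $V$ is an equilibrium model of $F$.
\end{itemize}
\end{thm}

Read as a formula with strong negation, $C$ is true under every valuation.
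Part (a) is therefore just Proposition~\ref{prop:core} applied to $\nneg(F)$.

\begin{example}
Let $\sigma=\{p\}$ and
$F=(0.3\rightarrow_r p)\otimes_m
((0.4\otimes_m\neg_s p)\rightarrow_r\sneg p)$.
If $I\models F$, then $J\models F^I$ iff $J(p)\ge 0.3$ and
$J(\sneg p)\ge\min(0.4,1-I(p))$. Hence the only stable model of $F$ is
$\{(p,0.3),(\sneg p,0.4)\}$. It is coherent, so $F$ has exactly one equilibrium
model, which assigns $[0.3,0.6]$ to $p$ in both worlds.

On the other hand, the only stable model of
$G=(0.7\rightarrow_r p)\otimes_m(0.6\rightarrow_r\sneg p)$ is
$\{(p,0.7),(\sneg p,0.6)\}$, which is not coherent. Thus $G$ has no equilibrium
model, and $\nneg(G)$ has no stable model.
\end{example}

\subsection{Without Strong Negation}

The two stages of the original proof can now be recovered, although
Theorem~\ref{thm:main} does not depend on them. Let $\mathsf I_V$ denote the
restriction of $V_h$ to $\sigma$.

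\begin{cor}[{\citealp[Lemma~1 and Theorem~6]{lw25}}]\label{cor:plain}
Let $F$ be a formula of $\sigma$ without strong negation.
\begin{itemize}
\item[(a)] A valuation $V$ is an equilibrium model of $F$ iff $V$ is total,
$V^+(h,p)=1$ for every $p\in\sigma$, and $\mathsf I_V$ is a stable model of $F$
relative to $\sigma$.
\item[(b)] The stable models of $F$ relative to $\sigma$ are exactly the
interpretations $\mathsf I_V$, where $V$ is an equilibrium model of $F$.
\end{itemize}
\end{cor}

For a valuation $V$ of $\sigma$, let $\nneg(V)$ be the valuation of $\sigma'$
that assigns $[V_w(\ell),1]$ to $\ell$ in world $w$. In the next statement
$\nneg(F)$ is read as a formula of $\sigma'$ without strong negation.

\begin{cor}[{\citealp[Proposition~3]{lw25}}]\label{cor:elim}
Let $F$ be a formula of a finite signature $\sigma$, possibly with strongly
negated atoms. Then $V$ is an equilibrium model of $F$ iff $\nneg(V)$ is an
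equilibrium model of $\nneg(F)$.
\end{cor}

\section{Other Related Work}\label{sec:related}

The closest work is that of Lee and Wang, to whom Theorem~\ref{thm:main} and
both corollaries are due. We know of no other proof of the theorem. The change
of variables $[u,v]\mapsto(u,1-v)$ is contained in their definition of
$\nneg(V)$. Lemma~\ref{lem:values} extends their Lemmas~9 and~10, which concern
formulas without strong negation and valuations whose upper bounds are all $1$.
That the constraint $C$ holds automatically is also observed in the proof of
their Lemma~14. Our contribution is to apply the change of variables to all
valuations at the outset, so that the two-stage reduction becomes unnecessary.

The plan of the argument comes from the Boolean case.
\citet[Propositions~3 and~4]{fer11} shows that a pair $(X,Y)$ satisfies $F$ in
the logic of here-and-there iff $X\models F^Y$, and concludes that equilibrium
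models and stable models coincide. Replacing strong negation by new atoms goes
back to \citet{gl91}, and \citet{fl05} treat $\sneg p$ itself as an atom.
Describing the two worlds by consistent sets of literals is standard in Boolean
equilibrium logic \citep{pearce97}; Lemma~\ref{lem:pairs} is the graded
counterpart of that description.

The coherence condition, and its name, come from the work of \citet{mo08,mo09}
on residuated logic programs. More recently, \citet{kshs26} assigned degrees of
truth and falsity to each atom and noted that a consistent pair of degrees
determines an interval. They use approximation fixpoint theory to give
semantics to programs whose rules have a literal as the head, whereas
Theorem~\ref{thm:main} concerns arbitrarily nested formulas.

\section{Conclusion}\label{sec:conclusion}

We reproved the correspondence between fuzzy equilibrium models and fuzzy stable
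models by reading a valuation as two interpretations of literals. This reading
turns the minimality condition of one semantics into that of the other, and
strong negation needs no separate treatment. Like Lee and Wang, we allowed
strong negation only before atoms. The original logic of \citet{sjv12} permits
it before any formula. In that case the upper bounds of compound formulas
matter, and our results do not cover it.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pairs}}

\restate{Lemma~\ref{lem:pairs}}{The map $V\mapsto(V_h,V_t)$ is a bijection from
the valuations of $\sigma$ onto the pairs $(J,I)$ of interpretations of
$\sigma'$ such that $J\le I$ and $I$ is coherent. Moreover, $V$ is total iff
$V_h=V_t$, and $U\prec V$ iff $U_t=V_t$ and $U_h<V_h$.}

\begin{proof}
The map $[u,v]\mapsto(u,1-v)$ is a bijection from the intervals with
$0\le u\le v\le 1$ onto the pairs of nonnegative numbers with sum at most $1$.
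It turns $\supseteq$ into the componentwise order $\le$. Applied to each atom,
it identifies valuations with pairs $J\le I$ of coherent interpretations, and
it gives the stated descriptions of totality and of $\prec$. The coherence of
$J$ need not be required, since it follows from $J\le I$ and the coherence
of~$I$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:values}}\label{app:values}

\restate{Lemma~\ref{lem:values}}{Let $V$ be a valuation of $\sigma$, and let
$I=V_t$. For every formula $F$ and each world $w$, we have $V^-(t,F)=\val_I(F)$
and $V^-(w,F)=\val_{V_w}(F^I)$.}

\begin{proof}
Fix $w$ and put $J=V_w$, so that $J\le I$. The definition of the reduct
directly gives
\begin{equation}\label{eq:bound}
 \val_J(G^I)\le\val_I(G)\qquad\text{for every formula }G.
\end{equation}
Indeed, for a literal this is $J\le I$, for a constant or a negation it is an
equality, and otherwise $\val_J(G^I)$ is a minimum with $\val_I(G)$ as one of
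its terms. We prove the two identities together by induction on $F$.
\begin{itemize}
\item $F$ is a literal or a constant. Then $F^I=F$, and both identities hold by
definition.

\item $F$ is $\neg_s G$. By the induction hypothesis, $V^-(t,F)$ and $V^-(w,F)$
both equal $1-\val_I(G)=\val_I(F)$, and $F^I$ is this constant.

\item $F$ is $G\odot H$. By the induction hypothesis, we may put
\begin{align*}
 a&=V^-(w,G)\odot V^-(w,H)=\val_J(G^I)\odot\val_J(H^I),\\
 b&=V^-(t,G)\odot V^-(t,H)=\val_I(G)\odot\val_I(H).
\end{align*}
Then $V^-(t,F)=b=\val_I(F)$, and $\val_J(F^I)=\min(a,b)$. If $\odot$ is an
implication, then $V^-(w,F)=\min(a,b)$ by definition (when $w=t$, we have
$a=b$). Otherwise $V^-(w,F)=a$, and $a\le b$ by \eqref{eq:bound} and the
monotonicity of $\odot$. \qedhere
\end{itemize}
\end{proof}

If the reduct of a conjunction or a disjunction is taken to be $G^I\odot H^I$,
then in that case $\val_J(F^I)=a=V^-(w,F)$ at once. So the lemma holds for this
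variant as well, and the proofs below apply to it unchanged.

\subsection{Proofs of Proposition~\ref{prop:core} and Theorem~\ref{thm:main}}

\restate{Proposition~\ref{prop:core}}{Let $F$ be a formula of $\sigma$,
possibly with strongly negated atoms. A valuation $V$ is an equilibrium model
of $F$ iff $V$ is total and $V_h$ is a stable model of $F$ relative to
$\sigma'$.}

\begin{proof}
Both conditions require $V$ to be total, so assume $V_h=V_t=I$. By
Lemma~\ref{lem:values},
\[
 V^-(h,F)=\val_I(F^I)=V^-(t,F)=\val_I(F),
\]
so $V$ is a model of $F$ iff $I\models F$. By Lemma~\ref{lem:pairs}, the
valuations $U\prec V$ correspond exactly to the pairs $(J,I)$ with $J<I$. By
Lemma~\ref{lem:values}, such a $U$ is a model of $F$ iff $J\models F^I$. Hence
no $U\prec V$ is a model of $F$ iff no $J<I$ satisfies $F^I$.
\end{proof}

\restate{Theorem~\ref{thm:main}}{Let $F$ be a formula of a finite signature
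$\sigma$, possibly with strongly negated atoms.
(a) A valuation $V$ of $\sigma$ is an equilibrium model of $F$ iff $V$ is total
and $V_h$ is a stable model of $\nneg(F)$ relative to $\sigma'$.
(b) The stable models of $\nneg(F)$ relative to $\sigma'$ are exactly the
interpretations $V_h$, where $V$ is an equilibrium model of $F$.}

\begin{proof}
(a) For every valuation $U$ and every $p\in\sigma$, the coherence of $U_t$
gives
\[
 U^-(h,\neg_s(p\otimes_l\sneg p))=1-\max(U_t(p)+U_t(\sneg p)-1,\,0)=1.
\]
Hence $U^-(h,\nneg(F))=U^-(h,F)$. The two formulas thus have the same models,
and therefore the same equilibrium models, among the valuations of $\sigma$.
Apply Proposition~\ref{prop:core} to $\nneg(F)$.

(b) If $V$ is an equilibrium model of $F$, then $V_h$ is a stable model of
$\nneg(F)$ by (a). Conversely, a stable model $I$ of $\nneg(F)$ satisfies each
$\neg_s(p\otimes_l\sneg p)$, and so is coherent. By Lemma~\ref{lem:pairs},
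there is a valuation $V$ with $V_h=V_t=I$. By (a), it is an equilibrium model
of $F$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:plain} and~\ref{cor:elim}}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
(a) We may assume that $V$ is total. Put $I=V_h$ and $K=\mathsf I_V$. For an
interpretation $L$ of $\sigma$, let $L^0$ be its extension to $\sigma'$ that
gives every $\sneg p$ the value $0$. The upper bounds $V^+(h,p)$ are all $1$
iff $I=K^0$. By Proposition~\ref{prop:core}, it is enough to show that $I$ is a
stable model of $F$ relative to $\sigma'$ iff $I=K^0$ and $K$ is a stable model
of $F$ relative to $\sigma$. Note that $F^I=F^K$, and that neither $F$ nor this
reduct contains any $\sneg p$.

If $I$ is stable, then $I\models F^I$ by Lemma~\ref{lem:values}, and hence
$K^0\models F^I$. Since $K^0\le I$, stability forces $I=K^0$. When $I=K^0$, the
interpretations $J<I$ are exactly the $L^0$ with $L<K$. Also, $I\models F$ iff
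$K\models F$, and $L^0\models F^I$ iff $L\models F^K$. So in this case $I$ is
stable iff $K$ is.

(b) One inclusion is contained in (a). For the other, given a stable model $K$,
apply (a) to the valuation $V(w,p)=[K(p),1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:elim}]
The upper bounds of $\nneg(V)$ are all $1$, its lower bounds in world $h$ form
$V_h$, and it is total iff $V$ is. By Corollary~\ref{cor:plain}(a) for the
signature $\sigma'$, it is an equilibrium model of $\nneg(F)$ iff $V$ is total
and $V_h$ is a stable model of $\nneg(F)$. By Theorem~\ref{thm:main}(a), this
holds iff $V$ is an equilibrium model of $F$.
\end{proof}

\end{document}
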